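# Unlearning Online Bandits and Reinforcement Learning Without Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine unlearning asks a system to behave as if a deleted user had never been there. In sequential decision-making, that user also influenced which decisions everyone after her received, so the data needed for retraining may never have been collected. Existing guarantees avoid this obstacle by assuming a non-adaptive dataset or by replaying past users under new policies. We show that neither is necessary. Our algorithms serve up to $k$ deletions from the retained log alone, and every later decision is exactly the one they would have made had the deleted users never arrived. For every finite model class $\mathcal M$ with minimax regret $R^*(T)$, we achieve this with regret $k\,(R^*(T/k)+\sqrt{T/k})\cdot\mathrm{polylog}(|\mathcal M|T)$. For tabular reinforcement learning we obtain $\tilde O(\sqrt{H^3SAT}+kH^8S^2A)$, whose first term is minimax optimal. For $m$-armed bandits we determine the optimal regret for every deletion budget: it is $\tilde\Theta(\sqrt{mT}+(mkT)^{1/3})$. The lower bound also holds for $(\varepsilon,\delta)$-unlearning with constant $\varepsilon$.

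## 1 Introduction

Recommender systems and digital assistants learn from the people they serve, and those people may later withdraw their data. Machine unlearning (Cao & Yang, 2015; Ginart et al., 2019; Sekhari et al., 2021) requires the system then to act as though it had never seen them. In supervised learning this is always possible by retraining, and the theory concerns how to do it more cheaply.

Ye et al. (2026) brought this question to multi-armed bandits (MAB). They study offline data in which the arms were chosen without looking at the rewards. There, *rollback*, which recomputes the learner's statistics without the deleted samples, is exact unlearning.

A deployed learner chooses its own data, and then rollback fails. Suppose the first user is shown arm 1, and everyone else is shown arm 1 if she liked it and arm 2 otherwise. After her row is erased, every remaining row still reveals her reward, and so does a pessimistic learner retrained on those rows. To behave as if she had never come, the system needs to know how the other users would have responded to decisions they were never given. In sequential decision-making it is therefore unclear whether exact unlearning is compatible with good learning at any computational cost.

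The strongest existing result is due to Nguyen-Tang & Arora (2026), for tabular reinforcement learning (RL) with $S$ states, $A$ actions, horizon $H$ and $T$ episodes. Their learner is $\rho$-stable in total variation and has regret
$$\tilde O\big(H^2\sqrt{SAT}+H^3S^2A+H^{2.5}S^2A/\rho\big).$$
When a deletion breaks their coupling, the later episodes are rerun by calling an environment oracle on the same users with new policies. We call this *replay*. A service usually cannot replay its past customers, and the stability approach cannot remove replay by sending $\rho\to0$, because they also prove an $\Omega(SAH/\rho)$ regret lower bound for stable learners. To our knowledge, exact unlearning without replay at $\tilde O(\sqrt T)$ regret was open even for two arms and one deletion.

We address two questions: (1) Which decision-making problems can be unlearned exactly from the log alone? (2) How much regret does it cost to be ready for $k$ deletions?

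**Table 1.** Regret under $k$ deletions without replay. All upper bounds are for exact unlearning. The bandit lower bound holds for $(\varepsilon,\delta)$-unlearning with $\delta\le1/8$.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Any class of $N$ models | $k\big(R^*(\lceil T/k\rceil)+\sqrt{T/k}\big)\,\mathrm{polylog}(NT)$ (Theorem 3.2) | $R^*(T)$, by definition |
| Tabular RL | $\tilde O(\sqrt{H^3SAT}+kH^8S^2A)$ (Theorem 3.3) | $\Omega(\sqrt{H^3SAT})$ (Domingues et al., 2021) |
| $m$-armed bandits | $\tilde O(\sqrt{mT}+(mkT)^{1/3})$ (Theorem 3.4) | $\Omega(\sqrt{mT}+e^{-\varepsilon}(mkT)^{1/3})$ (Theorem 3.5) |

**Our contributions.**

*Problem formulation.* We define unlearning for a learner that collects its own data and meets each user once. The reference is a run in which the deleted users never arrived and no request was made. Requests may be interleaved with arrivals in any order.

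*Algorithms and upper bounds.* We convert any batched, differentially private learner into one that unlearns exactly without replay. We then show how to obtain such a learner from an arbitrary low-regret algorithm for a finite model class. Thus, for a polylogarithmic number of deletions, exact unlearning costs only a polylogarithmic factor in every such problem whose minimax regret is at least of order $\sqrt T$. For tabular RL we remove replay and also improve the leading term of Nguyen-Tang & Arora (2026) by $\sqrt H$.

*The optimal trade-off.* For MAB, a different algorithm and a matching lower bound settle the regret for all $m$, $k$ and $T$, up to logarithmic factors. About $\sqrt{mT}$ deletions are free. Beyond that the regret grows as $k^{1/3}$, until it reaches the rate $m^{1/3}T^{2/3}$ of non-adaptive exploration.

### 1.1 Related Work

**Machine unlearning.** Exact methods for static data use quantization (Ginart et al., 2019), sharding (Bourtoule et al., 2021), or stability and coupling (Ullah et al., 2021; Ullah & Arora, 2023). Hu et al. (2025) treat approximate unlearning in online convex optimization, where whole loss functions are observed. Our requirement on future outputs is close to history independence (Naor & Teague, 2001) and retroactivity (Kaplan et al., 2026). In all these settings, what the algorithm observes does not depend on its earlier outputs. Nguyen-Tang & Arora (2026) do face this dependence, and by using replay they match the learner's whole internal state. We match all future decisions. Proposition 3.7 shows that matching the whole state without replay forces regret $\Omega(T^{2/3})$.

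**Learning for interactive decision-making.** Our general setting is that of Foster et al. (2021). Our analysis of it combines a halving argument (Littlestone, 1988) with a Hellinger change of measure of the kind used for lower bounds by Foster et al. (2023). Our tabular learner adapts the layer-by-layer exploration, optimal design and policy elimination of Zhang et al. (2022). Our bandit algorithm builds on successive elimination (Even-Dar et al., 2006).

**Differential privacy.** Private RL has been studied for tabular problems (Vietri et al., 2020; Qiao & Wang, 2023) and with function approximation (He & Zhou, 2026). A private learner that ignores requests unlearns only approximately, and we use privacy as an intermediate tool. Making a private choice repeatable through shared randomness comes from work on replicability (Impagliazzo et al., 2022; Bun et al., 2023). Testing the margin of a choice recalls propose-test-release (Dwork & Lei, 2009). The new ingredient is a test that *tightens over time*, which guarantees that all data needed after a deletion were in fact collected.

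## 2 Preliminaries

### 2.1 Learning for Interactive Decision-Making

**Users and models.** Let $\Pi$ be a finite set of decisions. A model $M$ assigns to each $\pi\in\Pi$ a law $M(\pi)$ of an observation, which includes a reward in $[0,G]$. Let $f^M(\pi)$ be the mean reward and $g^M(\pi)=\max_{\pi'}f^M(\pi')-f^M(\pi)$ the gap. We extend both linearly to measures on $\Pi$.

A *user* is a function $x$ from decisions to observations. The algorithm gives her one decision $\pi$ and sees only $x(\pi)$. Users are *drawn from $M$* if they are i.i.d. and $x(\pi)\sim M(\pi)$ for every $\pi$.

An algorithm $\mathsf A$ draws a seed $\omega$ once and an independent coin $\xi$ for each arriving user. Given these it is deterministic. A user's *record* is $(\xi,\pi,x(\pi))$.

**Problem classes.** We consider three classes $\mathcal M$.

- *General:* any known set of $N$ models, with $G=1$.
- *Tabular RL:* episodic MDPs with $S$ states, $A$ actions, horizon $H$, a fixed initial state, unknown step-dependent transitions and known rewards in $[0,1]$. Decisions are deterministic Markov policies, observations are trajectories, and $G=H$. Unknown rewards reduce to this case by randomly rounding each reward to a bit and appending it to the next state.
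- *MAB:* $\Pi=[m]$ with $2\le m\le T$ and arbitrary reward laws on $[0,1]$.

**Performance metric.** For $T$ users drawn from $M$ and no requests, let
$$\mathrm{Reg}(\mathsf A)=\sup_{M\in\mathcal M}\mathbb E\sum_{t=1}^Tg^M(\pi_t),\qquad R^*(T)=\inf_{\mathsf A}\mathrm{Reg}(\mathsf A).$$
Proposition 3.6 shows that this quantity also controls the regret when requests do occur.

### 2.2 Unlearning for Interactive Decision-Making

A *stream* consists of at most $T$ arrivals of arbitrary users, interleaved with at most $k$ requests, each naming an earlier user. We assume that $T\ge2$ and $1\le k\le T$ are known. The algorithm can never query a past user again.

The *retained list* $D_t$ contains the undeleted users who came before the $t$-th arrival, in order and with their coins. The new user takes *position* $|D_t|+1$. For a list $D$, let $\mathsf A_\omega(D,\xi)$ be the decision that $\mathsf A$ would give to a new user with coin $\xi$ after interacting from scratch with exactly the users in $D$.

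**Definition 2.1 (Unlearning without replay).** $\mathsf A$ is *exactly $k$-unlearning* (exact $k$-UL) if for every stream, every seed and all coins, its decisions satisfy
$$\pi_t=\mathsf A_\omega(D_t,\xi_t)\quad\text{for all }t.$$
It is *$(\varepsilon,\delta,k)$-UL* if for every fixed stream, every $t$ and every $B\subseteq\Pi$,
$$\Pr[\pi_t\in B]\le e^\varepsilon\Pr[\mathsf A_\omega(D_t,\xi_t)\in B]+\delta,$$
and the same holds with the two decisions exchanged.

Exact $k$-UL implies $(0,0,k)$-UL. Since the identity holds for every seed, it also holds when requests are chosen adaptively. Restarting after a request does not in general satisfy either definition, because the reference run receives no request and keeps what it has learned.

Our upper bounds are exact and store only the seed and the retained records. Our lower bound allows the weaker definition and unlimited storage.

## 3 Our Results

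The difficulty is circular. To survive a deletion, the learner must collect whatever data the run without that user would need. That run is itself preparing for deletions, so it needs the data of its own neighboring runs, and so on. Following this chain to its end would rule out adaptive exploration. We break it by making the condition for running an experiment stricter at each stage. If an experiment passes today's test after some deletions, then it passed yesterday's weaker test before them, and its data are in the log.

Section 3.1 gives the algorithms and upper bounds, Section 3.2 the lower bound, and Section 3.3 two consequences. All proofs are in Appendix A.

**Private batched learners.** A *batched learner* has fixed stage lengths $n_1,n_2,\dots$ summing to at least $T$, and data-independent randomness $y_0$. In stage $i$ it gives $n_i$ users independent decisions from a distribution $p_i(y_{<i})$. It then draws a release $y_i$ from a finite set, with positive probabilities $K_i(y\mid y_{<i},Z)$, where $Z$ is the multiset of that stage's decision–observation pairs. It is *$\eta$-private* if replacing one pair in $Z$ changes each probability by a factor of at most $e^\eta$. Its regret is $\sup_M\mathbb E\sum_in_i\,g^M(p_i)$.

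**Notations.** Let $J=\lceil\log_2T\rceil$. The symbol $\tilde O$ hides polylogarithmic factors in $T,S,A,H$.

### 3.1 Unlearning Algorithms and Upper Bounds

Algorithm 1 runs $J$ copies of a private batched learner on disjoint users. It makes each release by the Gumbel-max rule, and keeps a copy only while all of that copy's releases won by a margin above a rising bar.

---

**Algorithm 1: Rising-bar unlearning**

**Input:** a batched learner with at most $L$ stages, and a budget $k$. Let $\phi=1/(2L^2)$.

**Seed:** for each copy $j\in[J]$, independent randomness $y_0^j$ and standard Gumbel variables $\gamma^j_{i,y}$.

**Layout:** stage $i$ of the positions consists of blocks $(i,1),\dots,(i,J)$, each of length $n_i+k$. The first $n_i$ positions of a block form its *core*.

**On a request:** erase the record. Later records move up one position.

**On an arrival** whose position lies in block $(\ell,j_0)$:

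1. For each copy $j$, and for $i=1,\dots,\ell-1$:
   - Let $Z$ be the pairs now stored in the core of block $(i,j)$.
   - Let $y_i^j$ maximize $\ln K_i(y\mid y^j_{<i},Z)+\gamma^j_{i,y}$, and let $\Gamma^j_i$ be its lead over the runner-up.
   - If $\Gamma_i^j\le\ell\phi$, mark the copy dead for this arrival and go to the next copy.
2. Let $j=j_0$ if that copy is alive, and otherwise let $j$ be the first live copy.
3. Draw the decision from $p_\ell(y^j_{<\ell})$ using the user's coin. If no copy is alive, use a fixed decision.

---

**Theorem 3.1.** *Suppose the batched learner is $\eta$-private with $\eta\le1/(4kL^2)$ and has regret $R$. Then Algorithm 1 is exact $k$-UL, and its regret is at most $3JR+(JLk+1)G$.*

Our main theorem applies this conversion to an arbitrary problem.

**Theorem 3.2 (General classes).** *For every class of $N$ models there is an exact $k$-UL algorithm with regret*
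$$O\Big(k\big(R^*(\lceil T/k\rceil)+\sqrt{T/k}\big)\ln^7T\,\ln^4(NT)\Big).$$

**Remark.** No structure is assumed. If $R^*(n)\le\sqrt{Cn}$ for all $n$, with $C\ge1$, the bound is $\sqrt{CkT}\,\mathrm{polylog}(NT)$. This covers finite classes of linear bandits, of contextual bandits, and of MDPs with function approximation whenever they admit $\sqrt T$ regret. The proof runs a near-minimax algorithm only in simulation, on models sampled from the class, and uses its decisions as experimental designs.

For tabular RL, a direct construction makes the cost of deletions additive.

**Theorem 3.3 (Tabular RL).** *There is an exact $k$-UL algorithm with regret $\tilde O\big(\sqrt{H^3SAT}+kH^8S^2A\big)$.*

**Remark.** The first term is the minimax rate without unlearning (Domingues et al., 2021). So up to $\sqrt{T/(H^{13}S^3A)}$ deletions are free, apart from logarithmic factors. Theorem 3.5 shows that the dependence of this budget on $T$ is optimal.

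For MAB we obtain the optimal dependence on all parameters, without adding noise. Each coin gives its user a *label*, equal to each arm with probability $q/m$ and to $0$ otherwise. Over the users with label $a$ among the first $s$ in the retained list, define
$$W_a(s)=\frac mq\sum x(a),\qquad F_a(s)=\frac mq\sum\big(1-x(a)\big),\qquad C_a(s)=\frac mq\sum1.$$
An arm needs many wins $W$ to stay in play, and few failures $F$ to eliminate others. Removing users lowers both sums, so it can only reduce exploration. Prefixes that shrink over time play the role of the rising bar.

---

**Algorithm 2: Shrinking-prefix unlearning for MAB**

**Parameters:** $q=\min\{1,(mT/k^2)^{1/3}\}$, $\iota=\ln(6mT^2)$, $\mathrm{dev}(s)=\sqrt{2sm\iota/q}+m\iota/q$, $\kappa=\lceil Jk+\mathrm{dev}(T)\rceil$, and $t_i=2^i\kappa$. Stage $\ell\in[J]$ ends at position $t_\ell+Jk$.

**On a request:** erase the record.

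**On an arrival** in stage $\ell$, with retained list $D$:

1. For $1\le i<\ell$, let $s_{i,\ell}=t_i+(J-\ell)k$. Write $W^i_a,F^i_a,C^i_a$ for the sums at $s_{i,\ell}$.
2. If $C^i_a<t_i-\kappa$ for some $a$ and some $i<\ell$, call $D$ *deficient*, play arm 1 and skip the remaining steps.
3. For each level $\lambda\in[0,1]$, start with $\mathcal L_\lambda=[m]$. For $i=1,\dots,\ell-1$:
   - Say that $b$ *beats $\lambda$ at $i$* if $F_b^i<(1-\lambda)t_i-\kappa$ and $F_b^{i'}\le(1-\lambda)t_{i'}+\kappa$ for all $i'<i$. If some $b\in\mathcal L_\lambda$ does so, empty $\mathcal L_\lambda$.
   - Remove from $\mathcal L_\lambda$ every $a$ with $W_a^i<\lambda t_i-2\kappa$.
4. Call the arms in $\bigcup_\lambda\mathcal L_\lambda$ *active*. If the user's label is an active arm, play it.
5. Otherwise play the active arm with the largest $W_a(s)$, or arm 1 if none is active. Here $s=\min\{|D|,t_1\}$ if $\ell=1$, and $s=s_{\ell-1,\ell}$ otherwise.

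---

The proof shows that every reward these steps read is in the log. Only $O(mJ)$ values of $\lambda$ need to be examined.

**Theorem 3.4 (MAB).** *Algorithm 2 is exact $k$-UL and has regret $O\big((\sqrt{mT}+(mkT)^{1/3})\ln^2T\big)$.*

### 3.2 Lower Bounds

Suppose that a fraction of about $k/T$ of the users like only arm 1 and later leave together. While they are present, exploring the other arms is costly. Once they leave, the algorithm must already know which arm the remaining users prefer.

**Theorem 3.5 (MAB).** *Let $\varepsilon\ge0$ and $\delta\le1/8$. Every $(\varepsilon,\delta,k)$-UL algorithm has regret $\Omega\big(\sqrt{mT}+e^{-\varepsilon}(mkT)^{1/3}\big)$, even for rewards in $\{0,1\}$.*

**Remark.** For constant $\varepsilon$, Theorems 3.4 and 3.5 match up to $\ln^2T$, so approximate unlearning has essentially no advantage over exact unlearning. A bandit with binary rewards is a two-step MDP whose second state is the reward. Hence in RL, too, regret $\tilde O(\sqrt T)$ requires $k=\tilde O(\sqrt T)$.

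### 3.3 Extensions

**3.3.1 Regret on Streams with Requests.** After a deletion, the algorithm performs exactly as the reference run does on a shorter list.

**Proposition 3.6.** *Let $\mathsf A$ be exact $k$-UL, and let the users be drawn from some $M\in\mathcal M$. Suppose the requests are fixed in advance and come in $b$ groups, with no arrival inside a group. Then the expected regret over the stream is at most $\mathrm{Reg}(\mathsf A)+\min\{kG,\ b\,\mathrm{Reg}(\mathsf A)\}$.*

An additive term of order $k$ is unavoidable when $b=k$, since each of the first $k$ users may leave before the next one arrives.

**3.3.2 Unlearning the Entire State.** The retained records show the decisions that users actually received, and these may depend on a deleted user. This cannot be avoided at $\sqrt T$ regret.

**Proposition 3.7.** *Consider an MAB algorithm without replay. Suppose that, for every list of users and every member of it, the algorithm's entire memory after deleting that member has the same law as if she had never arrived. Then its regret is $\Omega(m^{1/3}T^{2/3})$.*

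## 4 Conclusion and Future Work

A learner can explore adaptively and still remove a user's whole effect on its future decisions, using only its log. This holds for every finite model class, preserves the minimax rate in tabular RL, and has optimal regret $\tilde\Theta(\sqrt{mT}+(mkT)^{1/3})$ in MAB.

Several questions remain. We do not know the optimal dependence on $k$ beyond MAB, and we have not optimized the powers of $\ln N$ or of $H$ in the deletion term. The algorithms behind Theorems 3.2 and 3.3 enumerate models or policies, so efficient versions are also open.

## Impact Statement

This work is theoretical. Its guarantees concern decisions made after a request. They do not hide information already conveyed by earlier decisions or by the retained log.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
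- Bourtoule, L., et al. Machine unlearning. *IEEE S&P*, 2021.
- Bun, M., Kamath, G., Steinke, T., and Wu, Z. S. Private hypothesis selection. *NeurIPS*, 2019.
- Bun, M., et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- Cao, Y. and Yang, J. Towards making systems forget with machine unlearning. *IEEE S&P*, 2015.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
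- Foster, D. J., Golowich, N., and Han, Y. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- Ginart, A., Guan, M., Valiant, G., and Zou, J. Making AI forget you: Data deletion in machine learning. *NeurIPS*, 2019.
- He, Y. and Zhou, X. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049, 2026.
- Hu, Y., Schölkopf, B., and Sanyal, A. Online learning and unlearning. arXiv:2505.08557, 2025.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022.
- Kaplan, H., Kohen, R., Mansour, Y., Nissim, K., and Stemmer, U. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
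- Naor, M. and Teague, V. Anti-persistence: History independent data structures. *STOC*, 2001.
- Nguyen-Tang, T. and Arora, R. Exact unlearning in reinforcement learning. *ICML*, 2026. arXiv:2606.04182.
- Qiao, D. and Wang, Y.-X. Near-optimal differentially private reinforcement learning. *AISTATS*, 2023.
- Sekhari, A., Acharya, J., Kamath, G., and Suresh, A. T. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.
- Suresh, A. T. Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*, 2021.
- Ullah, E., Mai, T., Rao, A., Rossi, R., and Arora, R. Machine unlearning via algorithmic stability. *COLT*, 2021.
- Ullah, E. and Arora, R. From adaptive query release to machine unlearning. *ICML*, 2023.
- Vietri, G., Balle, B., Krishnamurthy, A., and Wu, Z. S. Private reinforcement learning with PAC and regret guarantees. *ICML*, 2020.
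- Ye, Z., Wang, R., Wang, X., Liu, X., Li, S., and Hajiesmaili, M. Unlearning offline stochastic multi-armed bandits. arXiv:2605.00638, 2026.
- Zhang, Z., Jiang, Y., Zhou, Y., and Ji, X. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

## A Missing Proofs in Section 3

We use two facts repeatedly.

- If a user is now at position $s$, then both her position on arrival and her index among all arrivals lie in $[s,s+k]$.
- (Bernstein's inequality.) A sum of independent centered variables, each bounded by $B$ in absolute value and with total variance $v$, has absolute value at most $\sqrt{2v\iota}+B\iota$ with probability at least $1-2e^{-\iota}$.

All ties are broken in a fixed order.

### A.1 The Rising-Bar Algorithm

For a list $D$, define the *ideal run* of copy $j$ over the stages completed in $D$. In stage $i$, each user in the core of $(i,j)$ contributes the pair $(\pi,x(\pi))$, where $\pi$ is drawn from $p_i(y^j_{<i}(D))$ with her coin, whatever decision she really received. The Gumbel-max rule then gives $y_i^j(D)$ and $\Gamma_i^j(D)$. The ideal run is never stopped.

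If position $|D|+1$ is in stage $\ell$, say that copy $j$ is *alive in $D$* when $\Gamma^j_i(D)>\ell\phi$ for all $i<\ell$. Steps 2 and 3 then define an *ideal decision*. It depends only on $\omega$, $D$ and the new coin.

**Lemma A.1.** *Let $D$ and $D'$ be retained lists of one stream, both containing stages $1,\dots,i$. If $\Gamma^j_{i'}(D)>\phi$ for all $i'\le i$, then for all $i'\le i$,*
$$y^j_{i'}(D')=y^j_{i'}(D)\qquad\text{and}\qquad\Gamma^j_{i'}(D')\ge\Gamma^j_{i'}(D)-\phi.$$

*Proof.* Use induction on $i'$. The cores of $(i',j)$ in $D$ and in $D'$ are subsets of size $n_{i'}$ of the same $n_{i'}+k$ arrivals. So they differ by at most $k$ replacements. The earlier releases agree, so a user in both cores contributes the same pair to both. By privacy, every score changes by at most $k\eta\le\phi/2$. The winner's lead therefore falls by at most $\phi$, and it remains the winner. ∎

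**Proof of Theorem 3.1.**

*Exactness.* We show by induction over arrivals that Algorithm 1 makes the ideal decision on every stream. Applied to streams without requests, this identifies the ideal decision with $\mathsf A_\omega(D,\xi)$, so exactness follows.

Consider an arrival in stage $\ell$ with retained list $D$. Suppose Step 1 reaches index $i<\ell$ for copy $j$, having computed the ideal values so far. Then $\Gamma^j_{i'}(D)>\ell\phi$ for all $i'<i$.

Take a user now in the core of $(i,j)$, and let $D'$ be the retained list when she arrived. Her position has dropped by at most $k$, so she arrived in block $(i,j)$. Lemma A.1 gives $y^j_{<i}(D')=y^j_{<i}(D)$ and
$$\Gamma^j_{i'}(D')>(\ell-1)\phi\ge i\phi\qquad\text{for all }i'<i.$$
Thus copy $j$ was alive in $D'$. By the induction hypothesis, her decision was drawn from $p_i(y^j_{<i}(D))$ with her coin, so her stored pair is her ideal pair. Hence Step 1 also computes the ideal values at index $i$. It follows that the algorithm finds the ideal live copies and their releases.

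*Regret.* Let the users be drawn from $M$, with no requests. Adding independent standard Gumbel variables to log-weights and maximizing selects each outcome with probability proportional to its weight. So the ideal runs are independent, and each has the law of the batched learner. Conditionally on the distribution $K$ of a release, the same fact gives, for $z\ge0$,
$$\Pr[\Gamma>z]=\sum_y\frac{K(y)e^{-z}}{K(y)e^{-z}+1-K(y)}\ge e^{-z}\ge1-z.$$
Hence a copy is dead in stage $\ell$ with probability at most $\ell^2\phi\le1/2$.

Let $\bar g_\ell=\mathbb E\,g^M(p_\ell)$ for the batched learner. By independence of the copies, an arrival in stage $\ell$ has expected gap at most
$$\bar g_\ell+\sum_{j\ge1}2^{-(j-1)}\bar g_\ell+2^{-J}G\le3\bar g_\ell+G/T.$$
The three terms cover her own copy, the first live copy, and the case of no live copy. Sum this over the core positions, and charge $G$ to each of the at most $JLk$ other positions. ∎

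### A.2 Upper Bound for General Classes

Let $M^*$ be the true model, and write $f=f^{M^*}$, $g=g^{M^*}$ and $f^*=\max f$. Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and recall that $\mathrm{TV}\le\sqrt{2h^2}$. For a measure $\lambda$ on $\Pi$ with total mass $|\lambda|$, put
$$d_\lambda(M,M')=\sum_\pi\lambda(\pi)\,h^2\big(M(\pi),M'(\pi)\big).$$
Then $\sqrt{d_\lambda}$ satisfies the triangle inequality, and by Cauchy–Schwarz,
$$|f^M(\lambda)-f^{M'}(\lambda)|\le\sqrt{2|\lambda|\,d_\lambda(M,M')}.\tag{1}$$

Set
$$\theta=\tfrac1{128},\qquad\zeta=(NT)^{-2},\qquad u=\ln(2N/\zeta),\qquad Q=\lceil64u\rceil,$$
$$L=Q(J+1)^2,\qquad\eta=\frac1{4kL^2},\qquad\beta=\Big\lceil\frac{96u}{\theta\eta}\Big\rceil.$$
Let $\bar n=\lceil T/k\rceil$. Fix an algorithm $\mathsf A_0$ with regret at most $R^*(\bar n)+1$ over $\bar n$ rounds, and put $\bar R=2(R^*(\bar n)+1)+\sqrt{\bar n}$.

The first lemma is a form of private hypothesis selection (Bun et al., 2019). It applies the exponential mechanism (McSherry & Talwar, 2007) to the test statistic of Suresh (2021).

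**Lemma A.2.** *From $n'$ users whose decisions are drawn from $p$, one can release $\tilde M\in\mathcal M$ $\eta$-privately so that $n'd_p(\tilde M,M^*)\le24u/\eta$ with probability at least $1-\zeta$.*

*Proof.* Write $M(o\mid\pi)$ for densities with respect to a common measure. With $0/0=0$, define
$$\psi_{M,M'}(\pi,o)=\frac{M(o\mid\pi)-M'(o\mid\pi)}{M(o\mid\pi)+M'(o\mid\pi)}\in[-1,1],\qquad\mathrm{sc}(M)=\min_{M'}\sum_{(\pi,o)\in Z}\psi_{M,M'}(\pi,o).$$
Release $M$ with probability proportional to $e^{\eta\,\mathrm{sc}(M)/4}$. A replacement changes each score by at most 2, so the release is $\eta$-private.

Fix $M$, and let $\psi=\psi_{M^*,M}$ and
$$\Delta=\sum_\pi p(\pi)\int\frac{(M^*(o\mid\pi)-M(o\mid\pi))^2}{M^*(o\mid\pi)+M(o\mid\pi)}\ge2d_p(M,M^*).$$
Under $M^*$ we have $\mathbb E\psi=\Delta/2$ and $\mathbb E\psi^2\le\Delta$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{-\psi/4}\le e^{-\Delta/16}$. By Markov's inequality and a union bound, with probability at least $1-\zeta/2$ every $M$ satisfies
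$$\sum_Z\psi_{M^*,M}\ge n'\Delta/4-4u\ge n'd_p(M,M^*)/2-4u.$$
Then $\mathrm{sc}(M^*)\ge-4u$. Since $\psi_{M,M^*}=-\psi_{M^*,M}$, also $\mathrm{sc}(M)\le4u-n'd_p(M,M^*)/2$.

With probability at least $1-Ne^{-u}=1-\zeta/2$, the release satisfies $\mathrm{sc}(\tilde M)\ge\mathrm{sc}(M^*)-4u/\eta$. Together these give $n'd_p(\tilde M,M^*)\le16u+8u/\eta\le24u/\eta$. ∎

The next lemma shows that simulating $\mathsf A_0$ on a random model often yields either a good policy or a cheap experiment that excludes half of the candidate models.

**Lemma A.3.** *Let $V\subseteq\mathcal M$ be nonempty and $n\le\bar n$. Draw a model uniformly from $V$ and simulate $\mathsf A_0$ on it for $n$ rounds. Let $\lambda_t$ be the counting measure of the first $t$ decisions, and let $t^*$ be the largest $t\le n$ with $g(\lambda_t)\le\bar R$. With probability at least $1/8$, either $t^*=n$, or at most half of the $M\in V$ satisfy $d_{\lambda_{t^*}}(M,M^*)\le\theta$.*

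*Proof.* Let $b_t$ be the fraction of $M\in V$ with $d_{\lambda_t}(M,M^*)\le\theta$. It is nonincreasing, with $b_0=1$. Let $\tau$ be the first $t$ with $b_t\le1/2$, or $n$ if there is none. It suffices to bound the probability of $\mathcal G=\{g(\lambda_\tau)\le\bar R\}$. Write $\mathbb P_M$ for the law of the simulation on $M$.

Fix $M\in V$. Stop the transcript at the first $t$ with $d_{\lambda_t}(M,M^*)>\theta$, keeping the $t$-th decision but not its observation. The stopped transcript determines the event
$$\mathcal G_M=\mathcal G\cap\{d_{\lambda_{\tau-1}}(M,M^*)\le\theta\}.$$

We claim that its laws under $M$ and $M^*$ have affinity $1-h^2\ge1-\theta$. By backward induction, the continuation from a history with unused budget $\theta'$ has affinity at least $1-\theta'$. Indeed, the next decision has the same conditional law under both models. If its squared distance $z$ exceeds $\theta'$, the transcript stops. Otherwise the affinity given that decision is at least $(1-z)(1-\theta'+z)\ge1-\theta'$.

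Thus $\mathbb P_M(\mathcal G_M)\ge\mathbb P_{M^*}(\mathcal G_M)-\sqrt{2\theta}$. Averaging over $M\in V$,
$$\Pr[\mathcal G]\ge\mathbb E_{M^*}\big[\mathbf 1_{\mathcal G}\,b_{\tau-1}\big]-\tfrac18\ge\tfrac12\,\mathbb P_{M^*}\big[g(\lambda_n)\le\bar R\big]-\tfrac18\ge\tfrac18.$$
The last step is Markov's inequality applied to the regret of $\mathsf A_0$. ∎

---

**Algorithm 3: Private batched learner for a general class**

Start with $V=\mathcal M$, any baseline $p_0$, and $v=0$. Let $E\ge0$ be the least integer with $\beta2^E\ge T$.

In an epoch of size $n$, $\mathrm{Query}(\lambda)$ with $|\lambda|\le n$ is one stage. It gives $\beta n$ users decisions from $\big(\lambda+(n-|\lambda|)p_0\big)/n$ and returns the release of Lemma A.2.

For epochs of size $n=1,2,4,\dots,2^E$:

1. Repeat the following *trial* $Q$ times.
   - Generate $\lambda_0,\dots,\lambda_n$ as in Lemma A.3, and set $t=n$.
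   - For $\sigma=1/n,2/n,4/n,\dots,1$: let $\tilde M=\mathrm{Query}(\sigma\lambda_t)$, and replace $t$ by the largest $t'\in\{0,\dots,t\}$ with $\sigma\big(t'v-f^{\tilde M}(\lambda_{t'})\big)\le8\bar R$.
   - Replace $V$ by $\{M\in V:d_{\lambda_t}(M,\tilde M)\le\theta/4\}$, unless this set is empty.
   - If $t=n$, record the candidate $\lambda_n/n$ with estimate $f^{\tilde M}(\lambda_n)/n$.
2. If the epoch recorded a candidate, let $p_0$ be the one with the largest estimate, and let $v$ be that estimate.

---

**Proof of Theorem 3.2.** Since $\beta\ge2k$, we have $2^E\le\bar n$ and $E\le J$. The simulations use only $y_0$ and earlier releases. So Algorithm 3 is an $\eta$-private batched learner with at most $L$ stages.

Call a trial *successful* if the event of Lemma A.3 occurs. Given the past, this has probability at least $1/8$. By a Chernoff bound, an epoch has at least $4u>\log_2N$ successes, except with probability $e^{-u}\le\zeta$. By Lemma A.2, each query satisfies $d_\lambda(\tilde M,M^*)\le\theta/4$, except with probability $\zeta$.

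Assume that all these events hold. We prove that each epoch starts with
$$M^*\in V,\qquad n\,g(p_0)\le6\bar R,\qquad n\,|v-f^*|\le6\bar R.\tag{2}$$
This is true for $n=1$, since $\bar R\ge1$.

*Each stage is cheap.* After $\mathrm{Query}(\sigma\lambda_t)$, (1) and (2) give, for all $t'\le t$,
$$\big|\sigma\big(t'v-f^{\tilde M}(\lambda_{t'})\big)-\sigma g(\lambda_{t'})\big|\le6\bar R+\sqrt n\le7\bar R.$$
So $t^*$ always passes the test, and $t\ge t^*$ throughout the trial. The updated $t$ satisfies $\sigma g(\lambda_t)\le15\bar R$, so the next queried measure has gap at most $30\bar R$. The first queried measure has gap at most 1. Including the baseline, each stage costs at most $36\beta\bar R$.

*Each epoch finds a good policy.* The last query of a trial has $\sigma=1$. Hence $M^*$ stays in $V$, and by the triangle inequality every survivor satisfies $d_{\lambda_t}(M,M^*)\le\theta$. Since $t\ge t^*$, a successful trial either has $t^*=n$ or halves $V$. There can be at most $\log_2N$ halvings. So some trial has $t^*=n$ and records a candidate with gap at most $\bar R/n$.

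By (1), all recorded estimates are accurate to within $\bar R/n$. The chosen candidate therefore has $|v-f^*|\le2\bar R/n$ and $g(p_0)\le3\bar R/n$. This is (2) for $2n$.

*Conclusion.* The assumed events fail with probability at most $2L\zeta$, and there are at most $L\beta T$ users. Since $LT\zeta=O(1)$, Algorithm 3 has regret $O(L\beta\bar R)$. Theorem 3.1 gives an exact $k$-UL algorithm with regret $O(JL\beta\bar R)=O(kJL^3u\bar R)$. Finally, $u=O(\ln(NT))$ and $L=O(u\ln^2T)$. ∎

### A.3 Upper Bound for Tabular RL

Write $z=(h,s,a)$, and let $P_z$ be the law of the next state. Let $d^\pi(z)$ be the probability that $\pi$ visits $z$, extended linearly to mixtures $p$. Let $V_h^\pi$ and $V_h^*$ be the value functions, with the subscript dropped for the value at the initial state. Put $\sigma^2(z)=\mathrm{Var}_{P_z}(V^*_{h+1})$. We use the convention $0/0=0$.

The following design lemma is essentially Lemma 1 of Zhang et al. (2022).

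**Lemma A.4.** *For finitely many nonnegative vectors $v^\pi\in\mathbb R^{\mathcal Z}$, there is a mixture $p$ with $\sum_zv^\pi(z)/v^p(z)\le|\mathcal Z|$ for every $\pi$.*

*Proof.* Discard the coordinates on which all the vectors vanish, and choose $p$ to maximize $\sum_z\ln v^p(z)$. The derivative toward $\pi$ is $\sum_z\big(v^\pi(z)/v^p(z)-1\big)$, and it is at most 0. ∎

Set $L=(H+1)(J+1)$, $\eta=1/(4kL^2)$ and $\iota=C\ln(2HSAT)$, where $C$ is a sufficiently large absolute constant. Put
$$b=\iota+\frac{2H\iota}\eta,\qquad w=16Hb,\qquad c=\frac{8H-1}{8H+1},\qquad\mathrm{err}_n=C\Big(\sqrt{\frac{H^2SA\iota}n}+\frac{H^4S^2Ab}n\Big).$$

Each stage releases noisy transition counts $Y(z,s')$. To each true count it adds independent integer noise $X$ with $\Pr[X=j]\propto e^{-\eta|j|/(2H)}$, and it clips the result to lie between 0 and the stage length. Replacing a trajectory changes the counts by at most $2H$ in $\ell_1$, so the release is $\eta$-private. Let $Y(z)=\sum_{s'}Y(z,s')$.

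---

**Algorithm 4: Private batched learner for tabular RL**

Start with $\Pi'=\Pi$. Let $E\ge0$ be the least integer with $H2^E\ge T$. For epochs of size $n=1,2,4,\dots,2^E$:

1. For $h=1,\dots,H$:
   - Let $\underline d^\pi$ on layer $h$ be the occupancy of $\pi$ under this epoch's substochastic kernels $\underline P$ for the earlier layers.
   - Run a stage of $n$ users with the design of Lemma A.4 for $\{\underline d^\pi\}_{\pi\in\Pi'}$, restricted to layer $h$.
   - For $z$ in layer $h$, set $\underline P_z(s')=c\,(Y(z,s')-w)_+/(Y(z)+Sw)$.
2. Run a stage of $Hn$ users with the design for $\{\underline d^\pi\}_{\pi\in\Pi'}$ over all layers. Set $\hat P_z(s')=Y(z,s')/Y(z)$, or the uniform law if $Y(z)=0$.
3. Let $\hat V^\pi$ be the value under $\hat P$. Keep the $\pi\in\Pi'$ with $\hat V^\pi\ge\max_{\pi'\in\Pi'}\hat V^{\pi'}-2\,\mathrm{err}_n$.

---

For a stage of length $n'$ with design $p$, let $\nu(z)=n'd^p(z)$. Each noise variable has absolute value at most $2H\iota/\eta$, except with probability $2e^{-\iota}$. Apply Bernstein's inequality conditionally on the earlier stages. Outside an event of probability $O(LHS^2Ae^{-\iota})$, every stage satisfies, for all $z$, $s'$ and $\alpha\in(0,1]$,
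$$|Y(z,s')-\nu(z)P_z(s')|\le\sqrt{2\nu(z)P_z(s')\iota}+b\le\alpha\nu(z)P_z(s')+2b/\alpha,\tag{3}$$
$$\Big|\sum_{s'}Y(z,s')\big(V^*_{h+1}(s')-P_zV^*_{h+1}\big)\Big|\le\sqrt{2\nu(z)\sigma^2(z)\iota}+HSb.\tag{4}$$
The exceptional event contributes $O(1)$ to the regret, so we assume (3) and (4) from now on.

**Lemma A.5.** *In an epoch of size $n$, every $\pi\in\Pi'$ satisfies $\underline d^\pi\le d^\pi$ and*
$$\sum_z\big(d^\pi(z)-2\underline d^\pi(z)\big)_+\le128H^3S^2Ab/n.$$

*Proof.* Apply (3) with $\alpha=1/(8H)$, so that $2b/\alpha=w$ and $c=(1-\alpha)/(1+\alpha)$. Writing $\nu=\nu(z)$,
$$(1-\alpha)\nu P_z(s')-2w\le(Y(z,s')-w)_+\le(1+\alpha)\nu P_z(s'),$$
$$(1-\alpha)\nu\le Y(z)+Sw\le(1+\alpha)\nu+2Sw.$$
These give $\underline P_z\le P_z$, and hence $\underline d^\pi\le d^\pi$. For $\nu>0$ they also give
$$\underline P_z(s')\ge c^2P_z(s')-\frac{2SwP_z(s')+2w}\nu,\qquad\text{so}\qquad\sum_{s'}\big(c^2P_z(s')-\underline P_z(s')\big)_+\le\frac{4Sw}\nu.$$

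Let $e_h$ be the sum of $\big(c^{2(h-1)}d^\pi(z)-\underline d^\pi(z)\big)_+$ over layer $h$, so $e_1=0$. For $z$ in layer $h$,
$$c^{2h}d^\pi(z)P_z-\underline d^\pi(z)\underline P_z=\big(c^{2(h-1)}d^\pi(z)-\underline d^\pi(z)\big)c^2P_z+\underline d^\pi(z)\big(c^2P_z-\underline P_z\big).$$
Sum over the layer and take positive parts. Since $\nu(z)\ge n\underline d^p(z)$, Lemma A.4 gives
$$e_{h+1}\le e_h+4Sw\sum_{z\text{ in layer }h}\frac{\underline d^\pi(z)}{\nu(z)}\le e_h+\frac{4S^2Aw}n.$$
Because $c^{2H}\ge1/2$, the sum in the lemma is at most $2\sum_he_h\le8H^2S^2Aw/n$. ∎

**Lemma A.6.** *In an epoch of size $n$, every $\pi\in\Pi'$ satisfies $|\hat V^\pi-V^\pi|\le g(\pi)/4+\mathrm{err}_n$.*

*Proof.* Here $\nu$ and $Y$ refer to Step 2. First suppose $\nu(z)\ge16Sb$. Then (3) with $\alpha=1/4$ gives $Y(z)\ge\nu(z)/4$. For any function $v$ on states,
$$(\hat P_z-P_z)v=\frac1{Y(z)}\sum_{s'}\big(Y(z,s')-\nu(z)P_z(s')\big)\big(v(s')-P_zv\big).$$
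If $|v|\le H$, then (3) with $\alpha=1/(64H)$ yields
$$|(\hat P_z-P_z)v|\le\frac{P_z|v|}{8H}+\frac{1024H^2Sb}{\nu(z)}.\tag{5}$$

Let $X_h=|\hat V_h^\pi-V_h^\pi|$ and $z=(h,s,\pi_h(s))$. We have
$$\hat V^\pi_h(s)-V^\pi_h(s)=P_z(\hat V^\pi_{h+1}-V^\pi_{h+1})+(\hat P_z-P_z)V^*_{h+1}+(\hat P_z-P_z)(\hat V^\pi_{h+1}-V^*_{h+1}).$$
Bound the second term by (4) and the third by (5). Since also $X_h\le H$,
$$X_h(s)\le\Big(1+\frac1{8H}\Big)P_zX_{h+1}+\frac{P_z(V^*_{h+1}-V^\pi_{h+1})}{8H}+\min\{H,B(z)\},$$
where
$$B(z)=4\sqrt{\frac{2\sigma^2(z)\iota}{\nu(z)}}+\frac{1028H^2Sb}{\nu(z)}.$$
This inequality also holds when $\nu(z)<16Sb$, because then $B(z)\ge H$.

Following $\pi$ for $h$ steps and then acting optimally has value at most $V^*$. Hence $\mathbb E_\pi(V^*_{h+1}-V^\pi_{h+1})(s_{h+1})\le g(\pi)$. Unrolling the recursion, and using $(1+\frac1{8H})^H\le2$,
$$|\hat V^\pi-V^\pi|\le\frac{g(\pi)}4+2H\sum_z\big(d^\pi(z)-2\underline d^\pi(z)\big)_++2\sum_z\min\{d^\pi(z),2\underline d^\pi(z)\}\,B(z).$$

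The middle term is $O(H^4S^2Ab/n)$ by Lemma A.5. For the last term, the design gives $\sum_z\underline d^\pi(z)/\nu(z)\le SA/n$. Also, since $0\le P_zV^*_{h+1}\le V_h^*(s)\le H$,
$$\sum_zd^\pi(z)\sigma^2(z)\le\sum_h\mathbb E_\pi\big[V_h^*(s_h)^2-(P_{z_h}V^*_{h+1})^2\big]\le2H\sum_h\mathbb E_\pi\big[V^*_h(s_h)-V^*_{h+1}(s_{h+1})\big]\le2H^2.$$
By Cauchy–Schwarz, the last term is $O\big(\sqrt{H^2SA\iota/n}+H^2S^2Ab/n\big)$. ∎

**Proof of Theorem 3.3.** By Lemma A.6, an optimal policy in $\Pi'$ has estimate at least $V^*-\mathrm{err}_n$, and every $\pi\in\Pi'$ has estimate at most $V^*-\frac34g(\pi)+\mathrm{err}_n$. So optimal policies are never removed, and every survivor has gap at most $6\,\mathrm{err}_n$.

The first epoch costs at most $2H^2$. The epoch of size $2n$ has $4Hn$ users and is run only if $Hn<T$. Summing $24Hn\,\mathrm{err}_n$ over these $n$, Algorithm 4 has regret
$$O\big(\sqrt{H^3SAT\iota}+JH^5S^2Ab\big).$$
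It has at most $L$ stages, and $b=\tilde O(kH^3)$. Theorem 3.1 completes the proof. ∎

### A.4 Upper Bound for MAB

Define the *ideal* version of Algorithm 2 by giving it $x(a)$ for every user with label $a$, whether or not she was shown $a$. Its decision depends only on the retained list and the new coin.

**Lemma A.7.** *In the ideal version, on a list that is not deficient, arm $a$ is in $\mathcal L_\lambda$ after the indices $i'<i$ have been processed if and only if both of the following hold:*

1. *$W_a^{i'}\ge\lambda t_{i'}-2\kappa$ for all $i'<i$;*
2. *no arm in $[m]$ beats $\lambda$ at any $i'<i$.*

*Proof.* We only need to check that the restriction $b\in\mathcal L_\lambda$ in Step 3 has no effect. Take the first index at which some arm $b$ beats $\lambda$. At every earlier index $i'$,
$$W^{i'}_b=C^{i'}_b-F^{i'}_b\ge(t_{i'}-\kappa)-\big((1-\lambda)t_{i'}+\kappa\big)=\lambda t_{i'}-2\kappa.$$
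So $b$ is still in $\mathcal L_\lambda$. ∎

**Proof of Theorem 3.4.**

*Exactness.* We show by induction over arrivals that the ideal version reads only logged rewards. It can therefore be executed on every stream, with or without requests, and exactness follows.

Step 2 reads only labels. In stage 1, Step 5 reads users at positions at most $t_1$. They arrived in stage 1, when every arm was active, so those with a nonzero label were shown that arm.

Now let $\ell\ge2$, and let $D$ not be deficient. Steps 3 and 5 use $W_a^i$ or $F_a^i$ only if $a\in\mathcal L_\lambda$ just before index $i$, for some $\lambda$. Fix such $a$, $i$ and $\lambda$, and take a user with label $a$ among the first $s_{i,\ell}$ of $D$. She arrived at a position at most $s_{i,\ell}+k\le t_i+Jk$, and hence in a stage $\ell'\le i<\ell$. Let $D'$ be the retained list at that time.

For $i'<\ell'$ we have $s_{i',\ell'}\ge s_{i',\ell}+k$. At most $k$ users have been deleted since she arrived. So the first $s_{i',\ell}$ users of $D$ are among the first $s_{i',\ell'}$ users of $D'$. Consequently, every ideal sum $W^{i'}$, $F^{i'}$ and $C^{i'}$ was at least as large then as it is now. This has three consequences:

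- $D'$ was not deficient.
- Condition 1 of Lemma A.7 held for $a$ in $D'$ at all indices below $\ell'$.
- An arm that beat $\lambda$ in $D'$ at an index below $\ell'$ would also beat it in $D$, so there was no such arm.

By Lemma A.7, $a$ was active in $D'$. By the induction hypothesis the user was shown $a$, so her reward is in the log.

*Regret.* Let the means be $\mu_a$, with best arm $a^*$ and best mean $\mu^*$. The summands of $W$, $F$ and $C$ lie in $[0,m/q]$ and have variance at most $m/q$. By Bernstein's inequality, with probability at least $1-1/T$, all three sums are within $\mathrm{dev}(s)$ of their means for all $a$ and all $s\le T$. Since $|s_{i,\ell}-t_i|\le Jk$, this gives
$$|W^i_a-\mu_at_i|\le\kappa,\qquad|F^i_a-(1-\mu_a)t_i|\le\kappa,\qquad|C^i_a-t_i|\le\kappa.$$
Then no list is deficient, the level $\mu^*$ is never beaten, and $a^*$ is always active.

Suppose $a$ is active through level $\lambda$ in a stage $\ell\ge2$. Condition 1 gives $(\lambda-\mu_a)t_{\ell-1}\le3\kappa$. Also $(\mu^*-\lambda)t_{\ell-1}\le2\kappa$, since otherwise $a^*$ would beat $\lambda$ at $\ell-1$. Hence
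$$\mu^*-\mu_a\le5\kappa/t_{\ell-1}.$$

Stage $\ell\ge2$ has length $t_{\ell-1}$, and stage 1 has length at most $3\kappa$. A new label is nonzero with probability $q$, independently of the past. So Step 4 costs $O(q\kappa J)$ in total.

In Step 5 we have $s\ge|D|/3$, and for $|D|\ge1$ the gap is at most $2\,\mathrm{dev}(s)/s$. Summing over positions and adding Step 4, the regret is
$$O\Big(qkJ^2+J\sqrt{qmT\iota}+\sqrt{mT\iota/q}+Jm\iota/q\Big).$$

If $q=1$, then $k\le\sqrt{mT}$ and $m\le\sqrt{mT}$. If $q<1$, then $qk=\sqrt{mT/q}=(mkT)^{1/3}$, and $m/q\le(mkT)^{1/3}$ because $mk\le T^2$. Since $\iota=O(\ln T)$, the bound follows in both cases. ∎

### A.5 Lower Bound

**Proof of Theorem 3.5.** The term $\Omega(\sqrt{mT})$ holds for all algorithms (Auer et al., 2002). Let $R=\mathrm{Reg}(\mathsf A)$, and set
$$\alpha=48e^\varepsilon R/T,\qquad p=k/(32T).$$
If $\alpha>1/8$, then $R>e^{-\varepsilon}T/384\ge e^{-\varepsilon}(mkT)^{1/3}/384$. So assume $\alpha\le1/8$.

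*Instances.* In the Bernoulli instance $I_1$, arm 1 has mean $\frac12+\alpha$ and the other arms have mean $\frac12$. For $a\ne1$, the instance $I_a$ is obtained by raising arm $a$ to $\frac12+2\alpha$. In $I_j$, arm $j$ is best by at least $\alpha$.

In *world $j$*, each user is independently a *leaver* with probability $p$ and a *stayer* otherwise. A leaver has reward 1 on arm 1 and reward 0 on every other arm. A stayer is drawn from $I_j$.

The users of world 1 are i.i.d., and every arm other than arm 1 has gap at least $p$. So some arm $a\ne1$ is pulled at most $R/(p(m-1))\le2R/(pm)$ times in expectation, over $T$ arrivals without requests. Fix this arm.

Since $\mathsf A$ has regret at most $R$ on both $I_1$ and $I_a$, there is a round $t\le\lfloor T/2\rfloor$ with
$$\Pr\nolimits_{I_1}[\pi_t\ne1]+\Pr\nolimits_{I_a}[\pi_t\ne a]\le\frac{2R}{\alpha\lfloor T/2\rfloor}\le\frac{6R}{\alpha T}=\frac{e^{-\varepsilon}}8.\tag{6}$$

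*The stream.* Users arrive until there are $t-1$ stayers. Then all the leavers request deletion, and one more user arrives. Let $\hat a$ be the arm she receives.

If more than $k/2$ leavers appear before the requests, abort and set $\hat a=1$. The expected number of leavers is $(t-1)p/(1-p)\le Tp$, so we abort with probability at most $1/16$. Otherwise the stream has at most $T$ arrivals and at most $k$ requests.

Conditionally on the users and their types, the stream is fixed, so Definition 2.1 applies. In world $j$, the first $t-1$ stayers are i.i.d. from $I_j$. Averaging over the users and using (6),
$$\Pr\nolimits_1[\hat a\ne1]+\Pr\nolimits_a[\hat a\ne a]\le\tfrac18+2\delta+\tfrac2{16}\le\tfrac12.$$
By Pinsker's inequality, the KL divergence between the laws of $\hat a$ in worlds 1 and $a$ is at least $1/2$.

*Information.* The arm $\hat a$ is a function of the users' types, the algorithm's randomness, and the rewards revealed before the requests. Only pulls of arm $a$ on stayers distinguish the two worlds. Each contributes
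$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+2\alpha)\big)=-\tfrac12\ln(1-16\alpha^2)\le16\alpha^2.$$
Until the requests arrive, the run coincides with a run without requests. The chain rule and data processing therefore give
$$\frac12\le16\alpha^2\cdot\frac{2R}{pm}=\frac{1024\cdot48^2\,e^{2\varepsilon}R^3}{mkT}.$$
Hence $R\ge e^{-2\varepsilon/3}(mkT)^{1/3}/168$. ∎

### A.6 Extensions

**Proof of Proposition 3.6.** Each retained list is an i.i.d. sample of deterministic size. By exactness, an arrival at position $s$ has the same expected gap as round $s$ of a run without requests.

The groups of requests split the stream into at most $b+1$ segments. Positions within a segment are distinct, so each segment costs at most $\mathrm{Reg}(\mathsf A)$.

For the other bound, the largest position reached is at least the number of arrivals minus $k$. So at most $k$ arrivals take a position that was used before, and they cost at most $kG$. The remaining arrivals cost at most $\mathrm{Reg}(\mathsf A)$. ∎

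**Proof of Proposition 3.7.** By induction along any fixed stream, the memory always has the law it would have after processing the current retained list from scratch. The algorithm is therefore $(0,0,T)$-UL. Apply Theorem 3.5 with $k=T$. ∎
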